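# Asymptotic analysis of convex semialgebraic differential inclusions: nonoscillation and decidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a differential inclusion $(x,\dot x)\in\Gamma$, with $\Gamma$ convex and semialgebraic, has a trajectory defined on the whole half-line, the initial point being free. The set $\Gamma$ need not be closed or bounded, and no growth condition is imposed. We prove that if such a trajectory exists, then there is one whose components lie in a Hardy field and grow at most doubly exponentially. Doubly exponential growth can be necessary. It follows that existence is decidable for rational data, and that in a semialgebraic family it is a semialgebraic condition on the parameters. The proof combines second order asymptotic cones with logarithmic changes of time, and uses the model theory of transseries.

**Key words.** Second order asymptotic cone; convex differential inclusion; viability; Hardy field; transseries; decidability.

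## 1 Introduction

Asymptotic cones are the classical substitute for compactness in existence theorems [5]. For problems that they do not settle, Hadjisavvas and Luc [12] introduced second order asymptotic cones. Flores-Bazán, Hadjisavvas and Lara [10] developed the convex theory, with applications to optimization and economics in view. They showed that $v$ is a second order direction of a convex set at $u$ exactly when, starting from a relative interior point, every displacement along $v$ can be compensated by a large displacement along $u$. Their calculus covers finitely many constraints and fails for infinitely many [10, Remark 3.11].

Here we treat a basic existence problem with infinitely many constraints. Given a convex set $\Gamma\subseteq\mathbb R^n\times\mathbb R^n$, is there a locally absolutely continuous $x:[0,+\infty[\to\mathbb R^n$ such that

$$(x(t),\dot x(t))\in\Gamma\quad\text{for almost every }t\ge0\,?\tag{1}$$

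We call such a function a *trajectory*. In control theory, (1) asks whether a viability kernel is nonempty [3]. In economics, it asks whether a level of consumption can be sustained forever from some finite initial stocks [19].

If $\Gamma$ is compact, averaging turns any trajectory into a constant one. For unbounded $\Gamma$ the answer is more delicate. Consider, for $c\ge0$, the convex constraints

$$\tau\ge1,\qquad\dot\tau=1,\qquad\dot x\ge x^2+c/\tau^2.\tag{2}$$

With $s=\log\tau$ and $u=\tau x+1/2$, the last one becomes $du/ds\ge u^2+c-1/4$. So a trajectory exists if and only if $c\le1/4$, which is Kneser's classical threshold. The sets defined by (2) lie at finite Hausdorff distance from each other, and thus have the same first and second order asymptotic cones. A general solution must therefore combine these cones with changes of scale.

Our main result reduces (1) to a question about the ordered differential field $\mathbb T$ of transseries.

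**Theorem 1.1** *Let $\Gamma\subseteq\mathbb R^n\times\mathbb R^n$ be convex and semialgebraic. The following assertions are equivalent.*

(a) *The inclusion (1) has a trajectory.*

(b) *There exists $x\in\mathbb T^n$ such that $(x,x')$ satisfies the polynomial conditions defining $\Gamma$.*

(c) *The inclusion (1) has a real analytic trajectory whose components belong to a common Hardy field, with $\|x(t)\|\le\exp(e^{ct})$ for some $c>0$ and all large $t$.*

**Corollary 1.2** (a) *There is an algorithm which, given a description with rational coefficients of a convex semialgebraic set $\Gamma$, decides whether (1) has a trajectory.*

(b) *For a semialgebraic family of convex sets $\Gamma_p$, the parameters $p$ for which (1) has a trajectory form a semialgebraic set.*

The closest earlier results concern polyhedra. Ouaknine, Sousa-Pinto and Worrell [18] proved decidability for a linear differential equation constrained to a polyhedron. The discrete time problem $(x_k,x_{k+1})\in\Gamma$, with $\Gamma$ polyhedral, is the termination problem for linear constraint loops. It was solved for $n=2$ in [11] by means of iterated asymptotic directions. Karimov, Ouaknine and Worrell [16] recently solved it for all $n$, by showing that exponential polynomials suffice; see [22] for the complexity. For conic $\Gamma$, eigenvectors are obtained under additional hypotheses in [4, 9]. We know of no earlier decision procedure for general convex semialgebraic $\Gamma$, where exponential polynomials no longer suffice (Example 4.7).

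Assertion (c) may also be compared with Hardy's work on scalar algebraic equations of first order [13]. Individual solutions of algebraic equations of higher order obey no universal growth bound [21].

The proof has two kinds of steps. In the first, we construct a solution that dominates a direction $u$ of a cone $K$, and replace $K$ by $K^{\infty2}[u]$. This lowers the dimension, as in facial reduction [7]. In the second, we rescale the variables and pass to a limit system, usually in logarithmic time, as in (2). The second step may repeat forever, and we show that an infinite repetition itself produces a solution. We rely on results of Aschenbrenner, van den Dries and van der Hoeven [1, 2], stated below.

Section 2 fixes the terminology. Section 3 develops the two steps. Section 4 applies them at the different rates of growth and proves the main results.

## 2 Basic definitions

Throughout, $V$ is a Euclidean space of dimension $N\ge0$, and $V_L=V\otimes L$ for a field $L\supseteq\mathbb R$. A *cone* means a closed convex semialgebraic cone. For a cone $K\subseteq V$ put

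$$K^*=\{y:\langle y,v\rangle\ge0\ \ \forall v\in K\},\qquad d_K(v)=\inf\{\langle y,v\rangle:\ y\in K^*,\ \|y\|=1\}.$$

For $r\ge0$, the inequality $d_K(v)\ge r$ says that $K$ contains the ball with center $v$ and radius $r$. In particular, $d_V=+\infty$. If $K$ is pointed, we fix $y_0$ with $\langle y_0,v\rangle\ge\|v\|$ on $K$. By [10, Proposition 3.6(d)], the second order asymptotic cone of $K$ at $u\in K$ is

$$K^{\infty2}[u]=\overline{K+\mathbb Ru}.$$

We use the standard semialgebraic tools [6]: transfer to real closed fields, semialgebraic choice and the Łojasiewicz inequality. A semialgebraic function of one variable is, near $+\infty$, analytic and either zero or asymptotic to a multiple of a power. A semialgebraic set and its extension to a real closed field are denoted by the same letter.

A *Hardy field* is a field of germs at $+\infty$ of real functions, closed under differentiation. Its elements have eventually constant sign. Inequalities between germs are understood to hold eventually.

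For a real closed field $L$, the Hahn field $L[[e^{\mathbb Rs}]]$ consists of the series $\sum_{a\in\mathbb R}c_ae^{as}$, with $c_a\in L$, such that every nonempty subset of the support has a largest element. It is real closed and spherically complete. We put $F=\mathbb R[[e^{\mathbb Rs}]]$.

A *pre-$H$-field* is an ordered differential field with a convex subring $\mathcal O$ having the following property: whenever $f>\mathcal O$ and $g\in\mathcal O$, one has $f'>0$, and $g'f/f'$ lies in the maximal ideal of $\mathcal O$.

We need the following facts about the field $\mathbb T$ of logarithmic-exponential transseries.

**(T1)** $\mathbb T$ is real closed and closed under exponentiation, and it contains $F$. Every nonzero linear differential operator with coefficients in $\mathbb T$ is surjective on $\mathbb T$ [2]. As an ordered differential field, $\mathbb T$ is isomorphic to a Hardy field of analytic germs [1].

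We identify $\mathbb T$ with this Hardy field, and call its variable $t$ or $s$ as convenient. After multiplying the monomials of $F$ by constants, we may assume that $e^{as}\in F$ is the usual function.

**(T2)** Every pre-$H$-field extends to a real closed one in which all equations $g'=f$ and $g'/g=f$ are solvable. Let $L$ be a pre-$H$-field containing $\mathbb R\subseteq\mathcal O$ as constants, and an element $t>\mathcal O$ with $t'=1$. If a finite Boolean combination of algebraic differential equations and inequalities over $\mathbb R(t)$ is solvable in $L$, then it is solvable in $\mathbb T$ [2, Chapter 16].

In the terminology of [2], the last assertion follows from quantifier elimination, since $\mathbb R(t)$ is grounded and so has a unique $\Lambda\Omega$-cut.

**(T3)** The first order theory of $\mathbb T$ is decidable, and the subsets of $\mathbb R^k$ definable in $\mathbb T$ are semialgebraic [2, Section 16.6].

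We measure growth on the two *scales* $s=t$ and $s=\log t$. For $f$ locally integrable near $+\infty$, set

$$\operatorname{ord}_sf=\inf\Big\{a\in\mathbb R:\int^{\infty}e^{-as}\|f\|\,ds<\infty\Big\}\in[-\infty,+\infty].$$

We write $\operatorname{ord}$ when $s=t$ and $\operatorname{ord}_{\log}$ when $s=\log t$. For germs in $\mathbb T$ this number equals $\inf\{a:\|f\|\le e^{as}\}$. We use the latter formula as the definition in ordered extensions of $F$.

A distribution has *negative order* if, near $+\infty$, it is a finite sum $\sum_j\partial^jf_j$ with $\operatorname{ord}f_j<0$. It is *negligible on the scale $s$* if it has such a representation with $\operatorname{ord}_sf_j=-\infty$. Here the derivatives may be taken with respect to either $t$ or $s$. Negative order implies negligibility on the scale $\log t$.

**Definition 2.1** *A system $S=(V,K,R)$ consists of a cone $K\subseteq V$ and a matrix $R(\partial)$ of constant coefficient differential operators acting on $V$-valued functions. A solution in a differential field $L$ is an element $z\in V_L$ with $Rz=0$. A path is a locally integrable function $w:[t_0,+\infty[\to K$. A path is called*

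(a) *exact, if $Rw=0$ near $+\infty$ and, for each $y\in K^*\setminus\{0\}$, the function $\langle y,w\rangle$ is not eventually zero almost everywhere;*

(b) *tempered, if $\operatorname{ord}w\le0$, the distribution $Rw$ has negative order, and $\operatorname{ord}\langle y,w\rangle=0$ for each $y\in K^*\setminus\{0\}$.*

Solutions are taken in $\mathbb T$ unless otherwise stated, and are not required to lie in $K$. Since submodules of free $\mathbb R[\partial]$-modules are free, we may assume that the rows of $R$ are independent. We take $t_0\ge0$ and extend paths by zero to the left.

Both properties in Definition 2.1 are preserved when $K$ is enlarged, and when $w$ is convolved with a nonzero test function $\kappa\ge0$.

**Definition 2.2** *The system $S$ has slow solutions if, for every $\eta>0$, it has a solution with $\|z\|\le e^{\eta t}$ and $d_K(z)\ge e^{-\eta t}$. It has small solutions on the scale $s$ if there is $C>0$ such that, for all large $M\in\mathbb N$, it has a solution with*

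$$\|z\|\le e^{-Ms},\qquad d_K(z)\ge e^{-(M+C)s}.$$

## 3 Asymptotic reductions of a system

We first collect the facts needed to pass from $K^{\infty2}[u]$ back to $K$. Afterwards we construct the limit system.

### 3.1 Preliminary results

The next lemma is a quantitative form of [10, Proposition 3.4].

**Lemma 3.1** *Let $K$ be a cone, $u\in K$ and $K'=K^{\infty2}[u]$. There is $p\in\mathbb N$ with the following property. If $a,r\in\mathbb T$, $a>0$, $r\to+\infty$, and $v,z\in V_{\mathbb T}$ satisfy*

$$\|v\|\le ar,\qquad d_{K'}(v)\ge a/r,\qquad z-ar^pu\in K,$$

*then $d_K(z+v)\ge a/(2r)$.*

**Proof.** By homogeneity, assume $a=1$. For real $r>1$, let $A_r$ be the union of the closed balls of radius $1/(2r)$ whose centers satisfy $\|v\|\le r$ and $d_{K'}(v)\ge1/r$. This is a compact subset of $\operatorname{int}K'$, which is the increasing union of the open sets $\operatorname{int}K-\tau u$, $\tau\ge0$. Hence $A_r+\tau u\subseteq K$ for some $\tau\ge0$. The least such $\tau$ is semialgebraic in $r$, so it is eventually bounded by a power $r^p$. ■

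**Lemma 3.2** *Let $R$ have independent rows. There is $d\in\mathbb N$ such that, for every vector $f$ over $\mathbb T$, the equation $Rg=f$ has a solution with*

$$\operatorname{ord}g\le\operatorname{ord}f,\qquad\operatorname{ord}_{\log}g\le\operatorname{ord}_{\log}f+d.$$

*If $f$ has a bound of the form $\exp(e^{ct})$, so has $g$.*

**Proof.** There are a polynomial matrix $Q$ and a polynomial $q\neq0$ with $RQ=qI$. By l'Hôpital's rule, differentiation preserves all the bounds in question. So it suffices to treat one irreducible factor of $q$.

For $\partial-a$, take $g=e^{at}\int e^{-at}f$. Start the integral at $+\infty$ if it converges, and at a finite point otherwise. The bounds follow from this formula.

For $(\partial-a)^2+b^2$ with $b\ne0$, and $f\ne0$, take any solution $g\in\mathbb T$ and put $h=g'/g-a$. Then $f/g=h^2+b^2+h'$. The germ $h'/(1+h^2)$ has a bounded primitive, so it tends to $0$. Hence $g=O(f)$. ■

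Let $(L,\partial_s)$ be a real closed differential field extending $F$. We call it *admissible* if $\partial_s$ does not increase $\operatorname{ord}_s$ and the following holds for every nonzero real polynomial $q$ and every $f$ with $\operatorname{ord}_sf\le a\in\mathbb R$:

- the equation $q(\partial_s)g=f$ has a solution of order at most $a$;
- the equation $q(e^{-s}\partial_s)g=f$ has a solution of order at most $a+\deg q$.

The identity $RQ=qI$ then gives the corresponding statements for matrices with independent rows. The field $\mathbb T$ is admissible. Indeed, the preceding proof applies both to $\mathbb T$ and to the Hardy field $\{f(\log t):f\in\mathbb T\}$.

Now let $U\subseteq K$ be a linear subspace. Relative to $V=U^\perp\oplus U$, invertible row operations over $\mathbb R[\partial]$ bring $R$ to the form

$$\begin{pmatrix}R_1&0\\R_2&R_3\end{pmatrix},$$

where $R_3$ has independent rows. Put $S/U=(U^\perp,K\cap U^\perp,R_1)$.

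**Lemma 3.3** *Exact (tempered) paths of $S$ project to exact (tempered) paths of $S/U$. Each of the following properties passes from $S/U$ to $S$: having slow solutions, having small solutions on a given scale, and having a solution with*

$$\|z\|\le\exp(e^{ct}),\qquad d_K(z)\ge\exp(-e^{ct})\quad\text{for some }c>0.\tag{3}$$

**Proof.** The two cones have the same dual cone, which gives the first assertion. A solution $z_1$ of $S/U$ extends to a solution $(z_1,z_2)$ of $S$ by solving $R_3z_2=-R_2z_1$ with Lemma 3.2. The value of $d_K$ does not depend on $z_2$. ■

**Lemma 3.4** *Let $z\in V_{\mathbb T}\setminus\{0\}$ and $\sigma\in\{1,-1\}$ satisfy $\sigma^jz^{(j)}\in K$ for $0\le j\le N$. Let $u=\lim z/\|z\|$. If $h\in\mathbb T$ is positive and $(1/\|z\|)^{(j)}=O(h)$ for $0\le j\le N$, then*

$$\sum_{j=0}^N\sigma^jz^{(j)}-\frac{u}{t^{2N+1}h}\in K.$$

**Proof.** Let $g_1,\dots,g_N$ be the coordinates of $z/\|z\|-u$. They tend to $0$. If they are not all zero, choose a nonzero $g_k$ of least absolute value, and put $P_1=1-(g_k/g_k')\partial$. Then $P_11=1$ and $P_1g_k=0$.

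For nonzero $g_i$, l'Hôpital's rule gives $g_i'/g_i=O(g_k'/g_k)$, so $P_1g_i\to0$. Since $g_k'/g_k$ is not integrable, $g_k/g_k'$ is $O(t^2)$, and so are its derivatives.

Repeating this step at most $N$ times, we obtain an operator $P$ of order at most $N$, with coefficients $O(t^{2N})$, such that $P(z/\|z\|)=u$. Thus $u=\sum_ja_jz^{(j)}$ with $|a_j|\le t^{2N+1}h$, and the assertion follows. ■

### 3.2 The limit system

**Proposition 3.5** *Let $s$ be either scale, and let $K$ be pointed. Let $w$ be a path of $S$ such that $\alpha=\operatorname{ord}_sw$ is finite and $Rw$ is negligible on the scale $s$. There exist a subspace $U\ne\{0\}$ of $V$, a system $\bar S=(U,\bar K,\bar R)$ in the variable $s$, and constants $\eta>0$, $C\in\mathbb N$, with the following properties.*

(a) *For every test function $\kappa$, the projection of $w*\kappa$ on $U^\perp$ has $\operatorname{ord}_s=-\infty$.*

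(b) *$\bar S$ has a tempered path.*

(c) *Let $L$ be admissible. Suppose that $\bar S$ has a solution $\bar z$ in $(L,\partial_s)$ with $\|\bar z\|\le e^{\eta s}$ and $d_{\bar K}(\bar z)\ge e^{-\eta s}$. Then $S$ has a solution $z\in U_L$, for the derivation $\partial_t$, with*

$$\operatorname{ord}_sz\le\alpha+1,\qquad d_{K\cap U}(z)\ge e^{-Cs}.$$

*Here $d_{K\cap U}$ is computed in $U$, and $\partial_t$ is $\partial_s$ or $e^{-s}\partial_s$ according to the scale.*

**Proof.** We regard the elements of $F$ as functions of $s$, and hence of $t$. Convolutions are taken in $t$, and all orders refer to $s$.

*Step 1: the subspace.* Let $Z$ be the $F$-subspace of those $y\in V_F$ for which $\langle y,w*\kappa\rangle$ has order $-\infty$ for every test function $\kappa$. Let $y\in Z$ and $f=\langle y,w*\kappa\rangle$. Then $f''=O(e^{as})$ for some $a$, and $\int_t^{t+1}|f|=O(e^{-3ms})$ for all $m$. Apply the inequality

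$$|f'(t)|\le C_0\Big(h^{-2}\int_t^{t+h}|f|+h\sup_{[t,t+h]}|f''|\Big)$$

with $h=e^{-ms}$. It shows that $f'$ has order $-\infty$. Since $\langle y',w*\kappa\rangle=f'-\langle y,w*\kappa'\rangle$, we get $y'\in Z$.

The reduced echelon basis of $Z$ is therefore constant, so $Z=(U^\perp)_F$ for a subspace $U$ of $V$. This gives (a). As $K$ is pointed, $w*\kappa$ has order $\alpha$ for nonzero $\kappa\ge0$. Hence $U\ne\{0\}$.

Every test function is a difference of nonnegative ones, and $V_F$ has finite dimension. So $Z$ is already determined by finitely many $\kappa_i\ge0$. Let $w_i$ be the nearest point projection of $w*\kappa_i$ on $K_1=K\cap U$. By the Łojasiewicz inequality, there are $C_1>0$ and $\theta\in\,]0,1[$ with

$$\operatorname{dist}(v,K_1)\le C_1\|v\|^{1-\theta}\operatorname{dist}(v,U)^\theta,\qquad v\in K.$$

By Hölder's inequality, $w_i-w*\kappa_i$ has order $-\infty$. In particular, $Rw_i$ is negligible. From now on we restrict $R$ to $U$-valued functions, choose independent rows again, and identify $U$ with $\mathbb R^m$.

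*Step 2: the rescaling.* Put $\nu(y)=\max_i\operatorname{ord}_s\langle y,w_i\rangle$ for $y\in F^m$. This is finite for $y\ne0$, and $e^\nu$ is an ultrametric norm over $F$. Since $F$ is spherically complete with value group $\mathbb R$, this norm has an orthonormal basis [8, Section 2.4.4]. Take its members as the rows of $G\in GL_m(F)$, and put $u_i=Gw_i$. Then

$$\max_i\operatorname{ord}_s\langle c,u_i\rangle=\operatorname{ord}_sc,\qquad c\in F^m.\tag{4}$$

Thus $\operatorname{ord}_su_i\le0$. Applying (4) to the rows of $G^{-1}$ gives $\operatorname{ord}_sG^{-1}\le\alpha$.

*Step 3: the cone.* Let $B$ be the closed unit ball. Along some sequence $s\to+\infty$, the sets $G(s)K_1\cap B$ converge in the Hausdorff metric to $\bar K\cap B$, where $\bar K$ is a closed convex cone. Hausdorff limits of semialgebraic families are semialgebraic [17], so $\bar K$ is semialgebraic.

The Hausdorff distance $\Delta(s)$ between $G(s)K_1\cap B$ and $\bar K\cap B$ is a semialgebraic function of $G(s)$. Hence $\Delta\in F$. Since $\liminf\Delta=0$, its order is negative.

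Let $\bar u_i$ be the projection of $u_i$ on $\bar K$, and put $\bar w=\sum_i\bar u_i$. Each $\bar u_i-u_i$ has negative order. For $c\in\bar K^*\setminus\{0\}$ the functions $\langle c,\bar u_i\rangle$ are nonnegative, so (4) gives $\operatorname{ord}_s\langle c,\bar w\rangle=0$.

*Step 4: the equations.* Let $\mathcal R$ be the left $F[\partial_s]$-module generated by the rows of $R(\partial_t)G^{-1}$. Its elements send each $u_i$ to a negligible distribution.

Every $P\in\mathcal R$ is a Hahn series $\sum_ae^{as}P_a(\partial_s)$, where the $P_a$ are real polynomial rows of bounded degree. Its order, in this proof, is its largest exponent. The leading coefficients of the elements of $\mathcal R$, together with $0$, form an $\mathbb R[\partial_s]$-module $\bar{\mathcal R}$.

Let the rows of $\bar R$ be a basis of $\bar{\mathcal R}$. Choose $E$ of negative order such that the rows of $\bar R+E$ belong to $\mathcal R$. By Leibniz's rule, the distributions $\bar Ru_i$ have negative order, and so does $\bar R\bar w$. This proves (b).

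Fix $\varepsilon\in\,]0,1]$ such that $E$ and $\Delta$ have order at most $-\varepsilon$. We claim that, for every $k$, each $P\in\mathcal R$ of order at most $b$ can be written as

$$P=Q(\bar R+E)+\tilde P,\qquad\operatorname{ord}_sQ\le b,\quad\operatorname{ord}_s\tilde P\le b-k\varepsilon.\tag{5}$$

By iteration, it suffices to take $k=1$. Suppose that $P_a\notin\bar{\mathcal R}$ for some $a>b-\varepsilon$, and take the largest such $a$. For $a'>a$ write $P_{a'}=Q_{a'}\bar R$. The $Q_{a'}$ have bounded degree, because they depend linearly on the $P_{a'}$. The element

$$P-\Big(\sum_{a'>a}e^{a's}Q_{a'}\Big)(\bar R+E)$$

of $\mathcal R$ then has leading coefficient $P_a$, a contradiction. So the same subtraction can be made over all $a'>b-\varepsilon$, and (5) follows.

*Step 5: lifting.* Put $\eta=\varepsilon/3$ and $z_0=\bar z$. By admissibility, solve $\bar Rz_{j+1}=-Ez_j$ successively, with $\operatorname{ord}_sz_j\le\eta-j\varepsilon$. For $\zeta=z_0+\dots+z_k$ we have $(\bar R+E)\zeta=Ez_k$. By (5), the order of $R(\partial_t)G^{-1}\zeta$ tends to $-\infty$ as $k\to\infty$.

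Both $\zeta-\bar z$ and $\Delta(1+\|\zeta\|)$ have order at most $-2\eta$. So the ball with center $\zeta$ and radius $e^{-\eta s}/2$ lies in $\bar K$, and within distance $e^{-\eta s}/4$ of the convex set $GK_1$. By separation, the concentric ball of radius $e^{-\eta s}/4$ lies in $GK_1$. Therefore

$$d_{K_1}(G^{-1}\zeta)\ge\frac{e^{-\eta s}}{4\|G\|},\qquad\operatorname{ord}_sG^{-1}\zeta\le\alpha+\eta,$$

for every $k$. Finally, solve $R(\partial_t)g=R(\partial_t)G^{-1}\zeta$, with a loss of order independent of $k$. For large $k$, the element $z=G^{-1}\zeta-g$ satisfies (c). ■

**Remark 3.6** If $\bar S$ has slow solutions, then $S$ has a solution $z\in U_{\mathbb T}$ with $\operatorname{ord}_sz\le\alpha+3$ and $d_{K\cap U}(z)\ge e^{-Cs}$. For $s=t$ this is (c) with $L=\mathbb T$. For $s=\log t$, (c) gives a solution in the Hardy field $\{f(\log t):f\in\mathbb T\}$. We bound it by an integer power of $t$ and apply (T2).

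## 4 Existence of solutions

We treat the possible rates of growth in turn. Denote by $(H_N)$ the following statement: *every system of dimension at most $N$ with a tempered path has slow solutions.* It is trivial for $N=0$.

### 4.1 The case of rapidly decreasing paths

**Lemma 4.1** *Let $K$ be pointed, $N\ge1$, and let $w$ be a tempered path with $\operatorname{ord}_{\log}w=-\infty$. For every $M\in\mathbb N$ there is a tempered path $\tilde w$ with $-M-2\le\operatorname{ord}_{\log}\tilde w\le-M-1$.*

**Proof.** Write $If(t)=\int_t^\infty f$, and put $a_j=\int_0^\infty\frac{t^j}{j!}\langle y_0,w\rangle\,dt$. Then

$$\int_0^\infty\frac{t^i}{i!}\langle y_0,I^jw\rangle\,dt=a_{i+j}.$$

Since $\operatorname{ord}\langle y_0,w\rangle=0$, we have $\limsup a_j^{1/j}=+\infty$.

Write $Rw=\sum_i\partial^if_i$ with $f_i\in L^1(e^{\varepsilon t}dt)$ and $\varepsilon>0$. On this space, $I$ has norm at most $1/\varepsilon$. Put $b_j=\varepsilon^{-j}+\sum_{i\le j+M}a_i$. The ratios $b_{j+1}/b_j$ are unbounded, so there are indices $j_k$ with $a_{j_k+M+1}\ge2^kb_{j_k}$. Define, for $t\ge0$,

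$$\tilde w=w+\sum_k2^{-k}b_{j_k}^{-1}I^{j_k}w.$$

Then $\int(1+t^M)\|\tilde w\|\,dt<\infty$ and $\int t^{M+1}\|\tilde w\|\,dt=\infty$. The same series with $f_i$ in place of $w$ converges in $L^1(e^{\varepsilon t}dt)$, so $R\tilde w$ has negative order. As $\tilde w-w\in K$, the path $\tilde w$ is tempered. ■

**Proposition 4.2** *A system of dimension $N$ has small solutions on the scale $s$ in each of the following cases.*

(a) *$s=t$, and there is an exact path $w$ with $\operatorname{ord}w=-\infty$.*

(b) *$s=\log t$, there is a tempered path $w$ with $\operatorname{ord}_{\log}w=-\infty$, and $(H_N)$ holds.*

**Proof.** We use induction on $N$, the case $N=0$ being trivial. By Lemma 3.3 we may assume that $K$ is pointed. It suffices to find $u\in K\setminus\{0\}$, a constant $C_1$ and, for all large $M$, solutions $z_M$ with

$$\|z_M\|=o(e^{-Ms}),\qquad z_M-e^{-(M+C_1)s}u\in K.\tag{6}$$

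Indeed, $K^{\infty2}[u]$ contains a line. By induction and Lemma 3.3, the system $(V,K^{\infty2}[u],R)$ has small solutions $v_{M'}$, with some constant $C_2$. Take $p$ from Lemma 3.1, and put $M'=M+\lceil C_1+pC_2\rceil$. That lemma, with $a=e^{-M's}$ and $r=e^{C_2s}$, shows that the sums $z_M+v_{M'}$ are small solutions.

(a) Let $Rw$ be supported in $[0,b]$. The vector $\hat w(\mu)=\int e^{\mu t}w\,dt$ belongs to $K$. As $\mu\to+\infty$, we have $\|\hat w(\mu)\|\ge ce^{(b+1)\mu}$ with $c>0$, whereas $R(-\mu)\hat w(\mu)=O(\mu^de^{b\mu})$ for some $d$. So the semialgebraic function

$$\min\{\|R(-\mu)v\|:\ v\in K,\ \|v\|=1\}$$

decays exponentially. Hence it vanishes for large $\mu$.

Choose unit vectors $v(\mu)\in K$ with $R(-\mu)v(\mu)=0$, analytic in $\mu$ on a half-line, and let $u$ be one of them. By analyticity, for every large $M$ we can write $u=\sum_ic_iv(\mu_i)$ with finitely many $\mu_i\in\,]M,M+1[$. Then $z_M=\sum_ie^{-\mu_it}v(\mu_i)$ satisfies (6) with $C_1=1$.

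(b) Put $C_1=2N+4$. For $M\ge2$, let $\Phi_M$ be the set of $u\in K$ for which (6) holds with some solution $z_M$. This is a face of $K$. Integrating from $t$ to $+\infty$ shows that $\Phi_{M+1}\subseteq\Phi_M$. A decreasing sequence of faces stabilizes, so it is enough to prove that each $\Phi_M$ is nonzero.

By Lemma 4.1, Proposition 3.5, $(H_N)$ and Remark 3.6, there are solutions in $K$ whose $\operatorname{ord}_{\log}$ is finite and as negative as we wish. Applied to a solution in $K$ with $\operatorname{ord}_{\log}<-1$, the operator $I$ gives another solution in $K$ and raises this order by exactly one.

After at least $N$ integrations, we obtain a solution $z$ with $-M-2\le\operatorname{ord}_{\log}z<-M-1$ and $(-1)^jz^{(j)}\in K$ for $j\le N$. Lemma 3.4, with $h=t^{M+3}$, gives $\lim z/\|z\|\in\Phi_M$. ■

**Corollary 4.3** *In the situation of Proposition 3.5, assume that $\bar S$ has slow solutions. Assume also that either $s=t$ and $w$ is exact, or $s=\log t$, $w$ is tempered and $(H_{N-1})$ holds. Then $S$ has a solution with $\|z\|\le e^{C's}$ and $d_K(z)\ge e^{-C's}$ for some $C'$.*

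**Proof.** Take $z$ from Remark 3.6, and a unit vector $u$ interior to $K\cap U$ in $U$. Then $z-e^{-Cs}u\in K$ and $U\subseteq K^{\infty2}[u]$. Put $S'=(V,K^{\infty2}[u],R)$.

By Proposition 3.5(a), Proposition 4.2 applies to $S'/U$ and the projection of $w*\kappa$, for any nonzero $\kappa\ge0$. Thus $S'$ has small solutions $v_M$. By Lemma 3.1, $z+v_M$ has the required properties when $M$ is large. ■

### 4.2 The case of tempered paths

**Proposition 4.4** *Every system with a tempered path has slow solutions.*

**Proof.** Let $S$ be a counterexample of least dimension $N$, with tempered path $w$. By Lemma 3.3, $K$ is pointed.

*Step 1: $\operatorname{ord}_{\log}w<+\infty$.* Suppose otherwise, and put $\hat w(\mu)=\int e^{-\mu t}w\,dt\in K$ for $\mu>0$. Since $\int_0^{1/\mu}\|w\|\le e\langle y_0,\hat w(\mu)\rangle$, the norm of $\hat w(\mu)$ is not bounded by any power of $1/\mu$ as $\mu\downarrow0$. On the other hand, $R(\mu)\hat w(\mu)$ stays bounded, because $Rw$ has negative order.

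As in Proposition 4.2(a), it follows that for every small $\mu>0$ there is $u\in K\setminus\{0\}$ with $R(\mu)u=0$. By minimality and Lemma 3.3, the system $(V,K^{\infty2}[u],R)$ has slow solutions. Take $p$ from Lemma 3.1, and such a solution $v$ with $\eta<\mu/(p+1)$. Then $z=e^{\mu t}u+v$ is a solution with $\|z\|\le e^{2\mu t}$ and $d_K(z)\ge e^{-\mu t}$. So $S$ has slow solutions, a contradiction.

*Step 2: an infinite chain.* By Lemma 4.1 we may assume that $\operatorname{ord}_{\log}w$ is finite. Apply Proposition 3.5 on the scale $\log t$. The system $\bar S$ has a tempered path, and by Corollary 4.3 it cannot have slow solutions. Minimality gives $U=V$. Iterating, we obtain counterexamples $S_0=S,S_1,S_2,\dots$ of dimension $N$, each being the limit system of the preceding one. Write $S_j=(V,K_j,R_j)$.

*Step 3: local solutions.* Call a real closed differential field $(L,\delta)$, containing $\mathbb R$ as constants, *divisible* if $q(\delta)$ is surjective for every nonzero real polynomial $q$. We show that each $S_j$ has a solution in $\operatorname{int}K_j$ over a divisible field.

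Let $Y$ be the space of constant rows in the row module of $R_j$, and let $w_j$ be a tempered path of $S_j$. For $y\in Y\cap K_j^*$, the function $\langle y,w_j\rangle$ is nonnegative and has negative order as a distribution. Convolving with a nonnegative test function shows that $\operatorname{ord}\langle y,w_j\rangle<0$, so $y=0$. By separation, there is $v_0\in Y^\perp\cap\operatorname{int}K_j$.

Extend $\langle\cdot,v_0\rangle$ to a real linear functional $\Lambda$ on polynomial rows that vanishes on the row module. The formula

$$\langle y,z\rangle=\sum_{i\ge0}\Lambda(\partial^iy)\frac{\tau^i}{i!}$$

defines a power series solution, for $d/d\tau$, with constant term $v_0$. Substituting $\tau=e^{-s}$ places it in $(\mathbb T,-e^s\partial_s)$, which is divisible by (T1).

*Step 4: lifting along the chain.* Given a divisible field $(L,\delta)$, equip $L^+=L[[e^{\mathbb Rs}]]$ with

$$\partial_s\sum_ac_ae^{as}=\sum_a(\delta c_a+ac_a)e^{as},\qquad\delta^+=e^{-s}\partial_s.$$

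The operator $q(\partial_s)$ acts on each coefficient as $q(\delta+a)$, so its equations can be solved without increasing the order. In particular, $\delta^+g=f$ can be solved with a loss of one order. If $q(0)\ne0$, then $q(\delta^+)$ is inverted by a geometric series, because $\delta^+$ lowers the order by at least one. Thus $(L^+,\partial_s)$ is admissible and $(L^+,\delta^+)$ is divisible.

Nonzero elements of $L$ have order $0$ in $L^+$. So Proposition 3.5(c) lifts an interior solution of $S_{i+1}$ in $(L,\delta)$ to an interior solution of $S_i$ in $(L^+,\delta^+)$.

Start from Step 3 for $S_j$ and lift $j$ times. Call the adjoined monomials $\ell_{j-1},\dots,\ell_0$, in this order, and call the resulting field $L_j$. In $L_j$ we have

$$\ell_0'=1,\qquad\ell_k'=(\ell_0\cdots\ell_{k-1})^{-1},$$

and $S$ has a solution with

$$\|z\|\le\ell_0^{\,C},\qquad d_K(z)\ge\ell_0^{-C},\tag{7}$$

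where $C\in\mathbb N$ does not depend on $j$.

*Step 5: passage to the limit.* The following implications hold in $L_j$ for $j>k+1$:

$$f\ge\ell_k\ \Rightarrow\ f'/f>c\,\ell_{k+1}'\ \text{ for some real }c>0;\qquad|g|\le\ell_{k+1}\ \Rightarrow\ |g'|<\ell_k'.\tag{8}$$

To see this, consider an element with leading term $b\ell_0^a$. Its derivative is $(ab+\delta b)\ell_0^{a-1}$ plus terms of lower order, where $\delta$ is the derivation of the coefficient field. Moreover, $\delta b/b$ is infinitesimal, having negative order in $\ell_1$. The first implication is now clear if $a>0$, and the second if $a<0$ or $k=0$. In the remaining cases $a=0$ and $k\ge1$, and we apply induction on $k$ to $b$.

Let $L_*$ be a nonprincipal ultraproduct of the $L_j$, and put

$$\mathcal O=\{g\in L_*:\ |g|\le\ell_k\text{ for all }k\}.$$

This is a convex subring containing $\mathbb R$, since $\ell_{k+1}^2\le\ell_k$. Let $f>\mathcal O$ and $g\in\mathcal O$. Then $f\ge\ell_k$ for some $k$, and $|g|\le\ell_{k+3}$. In almost all factors, (8) gives $f'>0$ and

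$$|g'f/f'|\le\frac1{c\,\ell_{k+1}}\le\frac1{\ell_{k+2}}.$$

So $L_*$ is a pre-$H$-field, with $t=\ell_0$, and it contains a solution satisfying (7). By (T2), so does $\mathbb T$. Hence $S$ has slow solutions, a contradiction. ■

### 4.3 The case of superexponential paths

In this case the Laplace transform of the path diverges. We replace it by an average over a short interval, chosen as in the Wiman–Valiron method [14].

**Proposition 4.5** *Let $K$ be pointed, and let $w$ be an exact path with $\operatorname{ord}w=+\infty$. There is $u\in K\setminus\{0\}$ such that, for every $c>0$, some solution $z$ satisfies*

$$z-\exp(e^{ct})u\in K,\qquad\|z\|\le\exp(e^{c't})\ \text{ for some }c'.\tag{9}$$

**Proof.** Let $W=(w_1,\dots,w_{N+1})$, where $w_j$ is the $j$-fold primitive of $w$ vanishing on the left. It takes values in $\tilde K=K^{N+1}$. Let $\tilde R$ express the equations $z_{j+1}'=z_j$ and $Rz_{N+1}=0$. Then $\tilde RW$ is eventually a polynomial.

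The function $m=\sum_j\langle y_0,w_j\rangle$ is continuous, nondecreasing and comparable to $\|W\|$. It is positive from some $t_*$ on, and it has no exponential bound.

*Step 1: the intervals.* For $r<0$ put $\Psi(r)=\int_{-1}^re^{-1/x}dx$. Then $\Psi'>1$, $\Psi''=\Psi'\log^2\Psi'$ and $\Psi(0^-)=+\infty$. For $T>t_*$, let $t_T$ maximize $\log m(t)-\Psi(t-T)$ on $[t_*,T[$.

Suppose that $T-t_T\ge2\delta>0$ for all large $T$. Comparing $t_T$ with $T-\delta$, we see that $\log m(t)-e^{1/\delta}t$ is, at every large $t$, bounded by its value at some point of $[t_*,t-\delta]$. It is then bounded above, which is impossible. So there are $T_k\to\infty$ such that, with $t_k=t_{T_k}$,

$$\lambda_k=\Psi'(t_k-T_k)\to+\infty.$$

Omitting the index $k$ on $\lambda$, put

$$\phi=\log^3\lambda,\qquad E_k(\tau)=\exp\Big(\lambda\frac{e^{\phi\tau}-1}{\phi}\Big),\qquad h_k(\tau)=\frac{W(t_k+\tau)}{m(t_k)E_k(\tau)}.$$

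For large $k$ and $|\tau|\le2\lambda^{-1/3}$, maximality and Taylor's formula give

$$\log\frac{m(t_k+\tau)}{m(t_k)}\le\lambda\tau+\lambda\tau^2\log^2\lambda,\qquad\log E_k(\tau)\ge\lambda\tau+\tfrac13\lambda\phi\tau^2.$$

Hence $\|h_k(\tau)\|\le e^{-\lambda\tau^2}$ there. By monotonicity of $m$, $\|h_k\|$ is bounded below by a positive constant on $[0,1/\lambda]$.

Next compare $t_k$ with $t_*$. We have $\Psi'>1$ everywhere, and $\Psi'\ge\lambda/2$ on the interval of length $\lambda^{-1/4}$ ending at $t_k-T_k$. Thus $\log m(t_k)\ge t_k/2+\lambda^{3/4}/4-O(1)$.

Put $P=\tilde R(\partial_\tau+\lambda e^{\phi\tau})$. It follows that

$$Ph_k=\frac{(\tilde RW)(t_k+\tau)}{m(t_k)E_k(\tau)}$$

is smaller than every power of $1/\lambda$, uniformly for $|\tau|\le2\lambda^{-1/3}$.

Let $\chi_k(\tau)=\chi(\lambda^{1/3}\tau)$, where $\chi\ge0$ is smooth, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. The coefficients of the commutator $[P,\chi_k]$, and each of their derivatives, are bounded by powers of $\lambda$. They are supported where $\|h_k\|\le\exp(-\lambda^{1/3})$. Consequently,

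$$\text{each moment of }P(\chi_kh_k)\text{ is smaller than every power of }1/\lambda.\tag{10}$$

*Step 2: a differential field.* Take a nonprincipal ultrapower of $\mathbb R$ over the index $k$. Let $\mathbb F$ be the ring of elements bounded by a power of $\lambda$, modulo those smaller than every power of $1/\lambda$. This is Robinson's asymptotic field. It is real closed and spherically complete, with value group $\mathbb R$ [20].

Choose a maximal subfield $\Bbbk$ of its valuation ring containing $\mathbb R(\phi)$. By Kaplansky's theorem [15], we may identify $\mathbb F$ with the Hahn field $\Bbbk[[\lambda^{\mathbb R}]]$; compare [20]. The order of an element now means its largest exponent.

The derivation $D=\phi\lambda\,\partial/\partial\lambda$ vanishes on $\Bbbk$ and does not increase the order. With $\mathcal O$ the ring of elements of order at most $0$, the field $(\mathbb F,D)$ is a pre-$H$-field.

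Consider sequences $\mu=(\mu_j)_{j\ge0}$ over $\mathbb F$ such that $\mu_j$ has order at most $O(1)-j/3$. For these, the series

$$A(\mu)=\sum_{j\ge0}\frac{(-D)^j\mu_j}{j!}$$

converges. Shifting the index and applying Leibniz's rule give, for $y\in\mathbb F$,

$$A\big((-j\mu_{j-1})_j\big)=DA(\mu),\qquad A\Big(\Big(\sum_{i\ge0}\frac{D^iy}{i!}\mu_{i+j}\Big)_j\Big)=yA(\mu).\tag{11}$$

*Step 3: a solution.* Let $\mu_j$ be the class of $\int\tau^j\chi_kh_k\,d\tau$, and put $\zeta=A(\mu)$. By pointedness and Step 1,

$$\|\mu_0\|\ge\frac1{C\lambda},\qquad\|\mu_j\|\le C(2\lambda^{-1/3})^j\|\mu_0\|.$$

So $\zeta\ne0$.

On moment sequences, $\partial_\tau$ acts as the first operation in (11). Since $D^i\lambda=\phi^i\lambda$, Taylor's formula shows that multiplication by $\lambda e^{\phi\tau}$ acts as the second one, with $y=\lambda$. Thus (10) yields

$$\tilde R(D+\lambda)\zeta=0.$$

We show that $\zeta\in\tilde K$. By Carathéodory's theorem, applied before passing to $\mathbb F$, for each $J$ we can write

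$$\mu_j=\sum_i\tau_i^jv_i,\qquad0\le j\le J.$$

Here the sum is finite, $|\tau_i|\le2\lambda^{-1/3}$, and the $v_i\in\tilde K$ are bounded. So $\zeta$ differs from $\sum_iA((\tau_i^jv_i)_j)$ by a vector of order at most $-J/3$. As $\tilde K$ is closed, it suffices to show that each $A((\tau^jv)_j)$ of this form lies in $\tilde K$.

The map $y\mapsto y_\tau=\sum_i\tau^iD^iy/i!$ is a field embedding of $\mathbb F$ into itself that fixes $\mathbb R$. It preserves the ordering, because $\mathbb F$ is real closed. Hence it preserves the semialgebraic set $\tilde K^*$. For $y\in\tilde K^*$ over $\mathbb F$, we therefore have $f=\langle y_\tau,v\rangle\ge0$. By (11),

$$\langle y,A((\tau^jv)_j)\rangle=A((\tau^jf)_j)=f+\text{terms of lower order than }f.$$

The right-hand side is nonnegative, and is zero if $f=0$. This proves that $\zeta\in\tilde K$.

*Step 4: transfer.* By (T2), extend $\mathbb F$ by elements $t$ and $E>0$ with $t'=1$ and $E'=\lambda E$. Since $\lambda'/\lambda=\phi$ is a unit of $\mathcal O$, the pre-$H$-field axioms give $t>\mathcal O$ and $E>\lambda^i$ for all $i$. Thus $\xi=E\zeta$ satisfies, for any prescribed real $c$,

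$$\begin{gathered}\phi'=0,\quad\phi>c+2,\quad\lambda>0,\quad\lambda'=\phi\lambda,\quad E>0,\quad E'=\lambda E,\\\tilde R\xi=0,\quad\xi\in\tilde K,\quad E\le\|\xi\|^2\le E^3.\end{gathered}$$

By (T2), these conditions on $(\phi,\lambda,E,\xi)$ have a solution in $\mathbb T$. There $\phi$ is real and $E=b_1\exp(b_2e^{\phi t})$, with $b_1,b_2>0$.

The last block $z$ of $\xi$ is a solution of $S$, and $z,z',\dots,z^{(N)}\in K$. By l'Hôpital's rule, $\|z\|\ge\exp(e^{(c+2)t})$. Lemma 3.4, with $h=\exp(-e^{(c+1)t})$, now gives (9) for the solution $\sum_jz^{(j)}$ and some $u\neq0$, which may depend on $c$.

The vectors $u\in K$ for which (9) can be achieved form a face of $K$, and this face decreases as $c$ increases. These faces are nonzero and they stabilize. So one $u\ne0$ serves for all $c$. ■

### 4.4 The general case

**Proposition 4.6** *Every system with an exact path has a solution satisfying (3).*

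**Proof.** We use induction on $N$. By Lemma 3.3 we may assume that $N\ge1$ and that $K$ is pointed. Let $w$ be an exact path.

If $\operatorname{ord}w=-\infty$, apply Proposition 4.2(a).

If $\operatorname{ord}w$ is finite, apply Proposition 3.5 with $s=t$. The limit system has slow solutions by Proposition 4.4, and Corollary 4.3 gives the result.

If $\operatorname{ord}w=+\infty$, take $u$ from Proposition 4.5. By induction and Lemma 3.3, the system $(V,K^{\infty2}[u],R)$ has a solution $v$ satisfying (3) for its cone, with some $c$. Take $z$ satisfying (9) with $c+1$ in place of $c$. Lemma 3.1, with $a=1$ and $r=\exp(e^{ct})$, shows that $z+v$ satisfies (3) with a larger constant. ■

**Proof of Theorem 1.1.** (a) ⇒ (b), (c). Let $x$ be a trajectory and put $w=(1,x,\dot x)$. Let $V$ be the smallest subspace of $\mathbb R^{1+2n}$ that contains $w(t)$ for almost all large $t$. Set

$$K_0=V\cap\{r(1,\gamma):\ r>0,\ \gamma\in\Gamma\},\qquad K=\overline{K_0}.$$

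Let $R$ express the equations $z_0'=0$ and $z_1'=z_2$ for $z=(z_0,z_1,z_2)$. By the choice of $V$, the path $w$ is exact.

Proposition 4.6 gives a solution $z$, with a doubly exponential bound, in the interior of $K$ relative to $V$. Since $K_0$ is convex, $z\in K_0$. So $z_0$ is a positive real number, and $z_1/z_0$ satisfies (b). By (T1), it is an analytic function that satisfies the inclusion on a half-line. A translation in time gives (c).

The implication (b) ⇒ (a) follows from (T1) in the same way, and (c) ⇒ (a) is obvious. ■

**Proof of Corollary 1.2.** Assertion (b) of Theorem 1.1 is a first order statement about $\mathbb T$, obtained effectively from the description of $\Gamma$. Both parts follow from (T3). ■

**Example 4.7** (a) Doubly exponential growth can be necessary. The constraints

$$x\ge1,\qquad y\ge1,\qquad\dot x=y,\qquad\dot y\ge y^2/x+y$$

are convex and semialgebraic. They are satisfied by $x=\exp(e^t)$, $y=\dot x$. Along any trajectory, $\lambda=y/x$ satisfies $\dot\lambda\ge\lambda$. Hence $x(t)\ge\exp(\lambda(0)(e^t-1))$.

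(b) Convexity cannot be dropped. The constraints $\dot x=-y$, $\dot y=x$, $x^2+y^2=1$ have trajectories, and all of them oscillate.

**Remark 4.8** Constraints on higher derivatives are covered by adding variables. Finiteness of a convex cost is covered as well. Let $f\ge0$ be convex and semialgebraic. A trajectory with $\int_0^\infty f(x,\dot x)\,dt<\infty$ exists exactly when (1) remains solvable after adding a variable $y$ with $y\ge0$ and $\dot y\le-f(x,\dot x)$. So this question is also decidable for rational data.

**Conclusions.** A convex semialgebraic differential inclusion has a trajectory on the half-line, from some initial point, exactly when it has a transseries solution. This property is decidable for rational data. We have not estimated the complexity of the decision procedure. The corresponding problem in discrete time, for convex semialgebraic sets that are not polyhedral, is not settled here.
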